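\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsfonts,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\tbx}{\tilde{\bx}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\LT}{\mathsf{LT}}
\newcommand{\ACC}{\mathsf{ACC}^0}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\poly}{poly}
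\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Small Weights with One Extra Layer and\\ Sharper Depth-Separation Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much depth does a neural network need in order to do without large weights? Vardi and Shamir showed, under mild assumptions, that a function approximable by polynomial-width ReLU networks of constant depth $k$ with arbitrary weights is also approximable in depth $3k+3$ with polynomial width and weights. We prove that depth $k+1$ suffices under the same assumptions. The extra layer cannot be dropped in general: for $k=2$, keeping the depth may force the width or the weights to be $2^{\Omega(d)}$ in dimension $d$. We then sharpen the known barriers to depth separation. Separating depth $k$ from any constant depth would separate majority circuits of depths $k-1$ and $k$. For Boolean inputs and small weights, it is equivalent to separating majority circuits of depths $k$ and $k+1$. Finally, we give a barrier at depth $3$, which the earlier reduction does not reach: a super-quasipolynomial separation from any constant depth would imply that Majority is not in $\ACC$.
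\end{abstract}

\section{Introduction}

The expressive power of a feedforward neural network is governed by three resources: its width, its depth, and the magnitude of its weights. When the width is polynomial in the input dimension $d$, depth is known to matter, since some functions can be approximated in depth $3$ but not in depth $2$ \citep{ES16,Dan17}. For inputs and outputs of polynomial magnitude, and reasonably spread input distributions, no such separation is known between two larger constant depths.

\citet{VS20} connected this problem to the third resource. They proved that a network of constant depth $k$ with arbitrary real weights can be replaced by a network of depth $3k+3$ with $\poly(d)$-bounded weights, provided that the target function is essentially $\poly(d)$-bounded and the input distribution is not too concentrated. Their network carries out binary arithmetic with threshold gates. From this they deduced that separating depth $k\ge4$ from a larger constant depth requires a lower bound for threshold circuits of depth $k-2$.

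Two questions remain. First, the bound $3k+3$ leaves room for large weights to save two thirds of the layers of a network. For threshold circuits they save at most one layer \citep{GHR92}. However, a threshold gate passes on a single bit, whereas a ReLU passes on a real number, all of whose digits may matter later. Second, the barrier says nothing about depth $3$, which is the first open case. In this paper we address both questions.

\subsection*{Main Result 1: Large Weights Save at Most One Layer}

We replace $3k+3$ by $k+1$, for both continuous and discrete inputs, with no additional assumptions. For discrete inputs the approximation holds at every point of the domain.

We also show that the statement is false with $k$ in place of $k+1$. There is a bounded, $O(1)$-Lipschitz function that a depth-$2$ network of linear width computes exactly on the support of the input distribution, and that no depth-$2$ network with width and weights at most $2^{cd}$ can approximate. Here $c>0$ is an absolute constant.

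\subsection*{Main Result 2: Barriers at Smaller Depths}

Let $\TC_k$ denote the Boolean functions with polynomial-size threshold circuits of depth $k$ and polynomial weights, and let $\LT_k$ denote the same class with arbitrary weights. Suppose that some function can be approximated in constant depth, but not in depth $k$. The table compares the consequences.
\begin{center}
\begin{tabular}{lll}
\hline
Lower bound for ReLU networks & \citet{VS20} & This paper\\
\hline
superpolynomial, $k\ge4$ & $\TC\not\subseteq\LT_{k-2}$ & $\TC_{k-1}\ne\TC_k$\\
superpolynomial, Boolean inputs, $k\ge3$ & the same, for $k\ge4$ & $\TC_k\ne\TC_{k+1}$\\
super-quasipolynomial, $k=3$ & none & Majority $\notin\ACC$\\
\hline
\end{tabular}
\end{center}
Since $\LT_{k-2}\subseteq\TC_{k-1}$, the new conclusions imply the earlier ones. They follow even if the lower bound is only against networks with small weights, and in that case the second row is an equivalence.

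\subsection*{Related Work}

\textbf{Small weights.}
To our knowledge, $3k+3$ was the best depth bound for approximating real-valued ReLU networks with small weights. Earlier, \citet{Maa97} simulated piecewise-linear networks with Boolean outputs by constant-depth threshold circuits. The inclusion $\LT_k\subseteq\TC_{k+1}$ is due to \citet{GHR92}, with later proofs by \citet{GK98} and \citet{Hof96}. We borrow two devices from this literature: splitting a comparison into equality tests by truncating its weights (see also \citealp{HP10}), and checking equalities modulo small primes. Our contribution is a way of applying them to real-valued neurons, and to real-valued inputs, without spending further layers.

\citet{GHR92} also separated large from small weights in depth-$2$ threshold circuits, and \citet{She21} obtained discrepancy bounds of order $2^{-\Omega(d)}$ in this setting. There, a large-weight sum has to have the right sign. We need it to have the right value, so its large terms must cancel on the entire support. We construct such a distribution and analyze it with the spectral method of \citet{She11}, in the form given by \citet{LZ10}.

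\textbf{Depth separation and its barriers.}
\citet{VRPS21} gave further complexity-theoretic barriers for approximating benign functions. \citet{Saf26} proved an exponential separation between all adjacent depths. His distributions have exponentially large support, so they fall outside both the setting of \citet{VS20} and ours. \citet{ZR26} separated depths $2$ and $3$ under product distributions of small radius, with no restriction on the weights.

On the circuit side, the known lower bounds against $\TC_3$ for explicit functions are polynomial \citep{KW16,LRWW26}, and whether Majority is in $\ACC$ is open (see \citealp{KV26}). In contrast, a superpolynomial lower bound against $\LT_2$ has recently been reported (see the discussion in \citealp{Tom26}). If it stands, the earlier reduction is no longer an obstacle at $k=4$, while ours still is. Our reduction uses the argument behind the XOR lemma of \citet{Lev87}. The observation that this argument turns a majority gate into an approximate linear sum is from \citet{CLW20} and \citet{CLLO21}.

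\medskip
Section~\ref{sec:prelim} contains definitions and Section~\ref{sec:results} states the results. Section~\ref{sec:ideas} explains the main ideas, and Section~\ref{sec:proofs} gives the proofs.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
Functions, distributions and networks are non-uniform families indexed by $d$. We write $[d]=\{1,\dots,d\}$, $\cz_P=\{-P,\dots,P\}$, $[t]_+=\max(t,0)$, and $[t]_{[-B,B]}$ for $t$ clipped to $[-B,B]$. Always $B\ge1$ and $0<\epsilon<1$. An unmarked norm $\norm{\cdot}$ of a function is its $L_2$ norm under the input distribution. We often use
\[
\rho(t)=[t]_+-[t-1]_+~,\qquad \beta(t)=[4t+2]_+-[4t+1]_+-[4t-1]_++[4t-2]_+~.
\]
Both take values in $[0,1]$. The ramp $\rho$ equals $\one[t>0]$ for $t\notin(0,1)$. The bump $\beta$ equals $1$ for $|t|\le\frac14$ and $0$ for $|t|\ge\frac12$.

\textbf{Neural networks.}
A network of depth $k$ has $k-1$ hidden ReLU layers and a linear output layer. Its width is the size of its largest layer. A constant can be added to the output using one constant hidden neuron. Composing networks of depths $k$ and $k'$ gives depth $k+k'-1$, because the linear layer is absorbed into the next one. A network is \emph{$W$-bounded} if its width and the absolute values of all its weights and biases are at most $W$.

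\textbf{Threshold circuits.}
A threshold circuit is a layered circuit with Boolean inputs and gates $\one[\inner{\bw,\by}+b>0]$, where $\bw$ and $b$ are integral. Its \emph{size} is the number of inputs and gates, plus the sum of the absolute values of all weights and biases. The class $\TC_k$ consists of the functions with depth-$k$ circuits of polynomial size, also called majority circuits, and $\TC=\bigcup_k\TC_k$. A \emph{$(j,s)$-sum} is a function $\sum_{i\le s}a_iC_i$, where $\sum_i|a_i|\le s$ and each $C_i$ is a circuit of depth $j$ and size at most $s$. The constant $1$ counts as such a circuit. The class $\ACC$ is defined by polynomial-size, constant-depth circuits of AND, OR, NOT and MOD$_m$ gates, for a constant $m$.

\textbf{Input distributions.}
We use the two settings of \citet{VS20}. We call a density $\mu$ on $\reals^d$ \emph{regular} if it has almost-bounded support and almost-bounded conditional density. This means that for every $\delta=1/\poly(d)$ there are $R,M=\poly(d)$ such that, for all $i\in[d]$,
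\[
\Pr(\bx\notin[-R,R]^d)\le\delta~,\qquad \Pr\Big(\sup_t\mu_{i|[d]\setminus i}\big(t\mid (x_j)_{j\ne i}\big)>M\Big)\le\delta~,
\]
where $\mu_{i|[d]\setminus i}$ is the density of $x_i$ given the other coordinates. A \emph{grid distribution} is any distribution on $\ci^d$, where $\ci=\{j/p:j\in\cz_P\}$ and $1\le p,P\le\poly(d)$. A distribution of either kind is \emph{admissible}.

\textbf{Function approximation.}
A function $f$ is \emph{approximately $\poly(d)$-bounded} if for every $\epsilon=1/\poly(d)$ there is $B=\poly(d)$ with $\norm{f-[f]_{[-B,B]}}\le\epsilon$. It is \emph{approximable in depth $k$} if for every $\epsilon=1/\poly(d)$ some depth-$k$ network $N$ of width $\poly(d)$ has $\norm{N-f}\le\epsilon$. We add \emph{with small weights} if $N$ can be taken $\poly(d)$-bounded. Since clipping is $1$-Lipschitz,
\begin{equation}\label{eq:clip}
\norm{[N]_{[-B,B]}-f}\le\norm{N-f}+\norm{[f]_{[-B,B]}-f}~.
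\end{equation}

\section{Results}\label{sec:results}

\subsection{Neural networks with small weights}

Our main theorem concerns continuous inputs.

\begin{theorem}\label{thm:cont}
Let $\mu$ be a regular density, let $f:\reals^d\to\reals$ be approximately $\poly(d)$-bounded, and let $k\ge1$ be a constant. If $f$ is approximable in depth $k$, then it is approximable in depth $k+1$ with small weights.
\end{theorem}

On a grid, one network works for all distributions at once.

\begin{theorem}\label{thm:disc}
There is an absolute constant $C$ with the following property. Let $N$ be a network of depth $k$ and width at most $n$, where $n\ge2$, with arbitrary real weights. For all $B$ and $\epsilon$ there is a $(dn^kpPB/\epsilon)^C$-bounded network $\hat N$ of depth $k+1$ such that
\[
\max_{\bx\in\ci^d}\big|\hat N(\bx)-[N(\bx)]_{[-B,B]}\big|\le\epsilon~.
\]
In particular, Theorem~\ref{thm:cont} also holds for every grid distribution.
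\end{theorem}

The additional layer is necessary in both settings.

\begin{theorem}\label{thm:tight}
There is $c>0$ such that for all large $d$ there are a $3$-Lipschitz function $f:\reals^d\to[-1,1]$, a distribution on $\{0,1,2,3\}^d$, and a density on $[-1,4]^d$ whose conditional densities are at most $4$, such that under each of the two distributions:
\begin{enumerate}
\item $f$ is almost surely equal to a depth-$2$ network of width $O(d)$ with weights $2^{O(d)}$.
\item Every $2^{cd}$-bounded depth-$2$ network $N$ satisfies $\E(N(\bx)-f(\bx))^2\ge\frac12$.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
Theorem~\ref{thm:tight} shows that $k+1$ is optimal for $k=2$. We do not decide whether the extra layer is needed for $k\ge3$. Proving that it is needed requires a lower bound against depth-$k$ networks with small weights, which is the subject of the barriers below.
\end{remark}

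\subsection{Barriers to depth separation}

\begin{theorem}\label{thm:barrier}
Let $k\ge3$ be a constant. Suppose that, under an admissible distribution, an approximately $\poly(d)$-bounded function is approximable in some constant depth, but is not approximable in depth $k$ with small weights. Then $\TC_{k-1}\ne\TC_k$.
\end{theorem}

For $k=3$ the conclusion is a known theorem \citep{HMPST93}, and for every $k\ge4$ it is open. With Boolean inputs we gain another layer, and the resulting barrier is exact.

\begin{theorem}\label{thm:bool}
For every constant $k\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\TC_k\ne\TC_{k+1}$.
\item[(b)] Under some distribution on $\{0,1\}^d$, some approximately $\poly(d)$-bounded function is approximable in constant depth, but not in depth $k$ with small weights.
\item[(c)] Statement (b) holds for a Boolean function that is computed exactly on $\{0,1\}^d$ by a $\poly(d)$-bounded network of depth $k+1$.
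\end{enumerate}
\end{theorem}

\begin{remark}[The two hierarchies]
By Theorem~\ref{thm:disc}, the function in (c) is not approximable in depth $k-1$ even with arbitrary weights. Together with Theorem~\ref{thm:barrier}, this shows that the depth hierarchy of ReLU networks, over admissible distributions and approximately $\poly(d)$-bounded targets, is infinite if and only if the hierarchy $\TC_1\subseteq\TC_2\subseteq\cdots$ is infinite.
\end{remark}

The separations of \citet{ES16} and \citet{Dan17} are exponential. The next theorem shows that a similar result at depth $3$ faces a barrier under every admissible distribution.

\begin{theorem}\label{thm:three}
Under an admissible distribution, let $f$ be approximately $\poly(d)$-bounded and approximable in some constant depth. Suppose that for some $\epsilon=1/\poly(d)$, no $2^{\polylog(d)}$-bounded network $N$ of depth $3$ has $\norm{N-f}\le\epsilon$. Then Majority is not in $\ACC$.
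\end{theorem}

For non-Boolean inputs, our barriers do not cover a depth-$3$ lower bound that is superpolynomial but only quasipolynomial.

\begin{remark}[Natural proofs]\label{rem:natural}
A class containing subexponentially secure pseudorandom functions admits no natural proof of a superpolynomial lower bound \citep{RR97}. There are candidates for such functions in $\TC_4$ \citep{KL01}. On this basis \citet{VS20} obtained a natural-proof barrier for $k\ge6$. Under the same assumption, we obtain it for $k\ge5$, and for $k\ge4$ with Boolean inputs. In Appendix~\ref{app:prf} we show that the Ring-LWE function of \citet{BPR12}, with a suitable modulus, is in $\TC_3$. If that function is subexponentially secure, the barrier holds for $k\ge4$, and for $k\ge3$ with Boolean inputs.
\end{remark}

\section{Proof ideas}\label{sec:ideas}

\subsection{Neural networks with small weights}

The factor $3$ in the earlier construction is the cost of computing the binary expansion of each neuron's value. We never compute these values. Instead, we keep all products of an input coordinate with activation bits, taking at most one bit from each layer. On a grid these products are small integers, and for constant depth there are polynomially many of them. The input to any neuron is a linear form in the products from earlier layers. Hence each new product has the form $y_i\one[\inner{\bu,\by}>0]$, where $\by$ is the vector of old products. The large weights now appear only inside comparisons.

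Such an expression is a short sum of equality tests. Modulo a small prime, each test depends on one linear form with small coefficients, so it takes one hidden layer. The $k-1$ hidden layers of the given network thus cost $k-1$ hidden layers. One more layer reads off the output by comparing it with many levels.

For real inputs, rounding to a grid would cost another layer. We avoid this because each product in the first layer depends on only two linear forms in $\bx$. One hidden layer can therefore do the rounding and the multiplication together.

For the lower bound, the input encodes a random subset of large integers, together with their sum plus a random bit $\sigma$. With large weights, one subtraction recovers $\sigma$. A single neuron with moderate weights, however, has exponentially small correlation with $\sigma$.

\subsection{Barriers to depth separation}

By the results on small weights, the target is close to a linear combination of $\TC$ functions of the digitized input. Suppose that $\TC$ collapses to depth $j$. Simulating the resulting circuits directly spends a hidden layer on their top gates, and leaves the linear output layer nearly unused. We apply the collapse to the parity of many independent copies of each function. Fixing some copies and averaging over all but one of the others, we make the \emph{input} to the top gate nearly proportional to the function itself. The top gate can then be deleted.

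For depth $3$, if Majority is in $\ACC$ then every $\TC$ function is a univariate function of a polynomial of polylogarithmic degree. The first hidden layer computes the monomials directly from the real input, and the second computes the univariate function.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:cont}}

A \emph{selector} is a map $\cz_P^D\to\cz_P$ of the form $\by\mapsto y_i\one[\inner{\bu,\by}>0]$, where $\bu\in\reals^D$ is arbitrary. A \emph{selector circuit} consists of layers of selectors, each reading the previous layer, followed by a linear readout. Its width is the maximum of the input dimension and the layer sizes.

For a network $N$, let $\bs_l(\bx)$ be the $0/1$ vector that indicates which neurons in hidden layer $l$ have positive input. For $\bx\in\ci^d$ define
\[
\phi_0(\bx)=(1,p\bx)~,\qquad \phi_l(\bx)=(1,\bs_l(\bx))\otimes\phi_{l-1}(\bx)~.
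\]
These vectors have entries in $\cz_P$ and first coordinate $1$. We use four lemmas.

\begin{lemma}\label{lem:selector}
Let $N$ have depth $k$ and width at most $n$, and let $T=\lceil2B/\epsilon\rceil$. There is a selector circuit $F$ with $k$ layers, width at most $(d+1)(n+1)^{k-1}+T$, and readout weights of magnitude at most $B$, such that:
\begin{enumerate}
\item For $\bx\in\ci^d$ and $l<k$, layer $l$ maps $\phi_{l-1}(\bx)$ to $\phi_l(\bx)$.
\item For $\bx\in\ci^d$ we have $|F(\phi_0(\bx))-[N(\bx)]_{[-B,B]}|\le\epsilon$.
\item If any vector with first coordinate $1$ is fed to any layer, the final output is in $[-B,B]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:simulate}
Let $F$ be a selector circuit over $\cz_P$ with $\ell\ge1$ layers, width $D$, and readout weights of magnitude at most $B$. There are $Q\le(2\ell DPB/\epsilon)^{O(1)}$, with an absolute exponent, and a $Q$-bounded network $H$ of depth $\ell+1$, such that $|H|\le Q$ everywhere, and $|H(\by')-F(\by)|\le\epsilon$ for every input $\by$ of $F$ and every real $\by'$ with $\norm{\by'-\by}_\infty\le1/Q$.
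\end{lemma}

\begin{lemma}\label{lem:regular}
Let $\mu$ be regular and let $\delta,\epsilon=1/\poly(d)$.
\begin{enumerate}
\item[(a)] There is $\gamma=1/\poly(d)$ such that $\Pr(|\inner{\bv,\bx}+b|\le\gamma)\le\delta$ for all $b$ and all $\bv$ with $\norm{\bv}_\infty=1$.
\item[(b)] There is $K=\poly(d)$ such that for all $\bv,b$, some affine function $\lambda$ with coefficients of magnitude at most $K$ satisfies $\Pr(\rho(\lambda(\bx))\ne\one[\inner{\bv,\bx}+b>0])\le\delta$.
\item[(c)] Let $N'=[N]_{[-B,B]}$, where $B=\poly(d)$ and $N$ has constant depth and width $\poly(d)$. Let $\tbx=\lceil p\bx\rceil/p$, coordinatewise. Then $\E(N'(\bx)-N'(\tbx))^2\le\epsilon^2$ for all $p$ above some $\poly(d)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:product}
Let $A\ge2$ and $0<\eta<1$. Let $g_1,\dots,g_r:\reals\to[-1,1]$ be $A$-Lipschitz, and let $\lambda_1,\dots,\lambda_r$ be affine functions on $\reals^d$ with coefficients of magnitude at most $A$. Some $(rdA/\eta)^{O(r)}$-bounded network of depth $2$ is within $\eta$ of $\prod_jg_j(\lambda_j(\bx))$ on $[-A,A]^d$.
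\end{lemma}

We first deduce the theorem. Fix $\epsilon=1/\poly(d)$. By Eq.~\ref{eq:clip}, there are $B=\poly(d)$ and a depth-$k$ network $N$ of width $n=\poly(d)$ such that $N'=[N]_{[-B,B]}$ satisfies $\norm{N'-f}\le2\epsilon$. With $T=\lceil2B/\epsilon\rceil$ and $\theta_t=-B+2Bt/T$, every real $v$ satisfies
\begin{equation}\label{eq:levels}
\Big|-B+\frac{2B}{T}\sum_{t=1}^T\one[v>\theta_t]-[v]_{[-B,B]}\Big|\le\epsilon~.
\end{equation}

If $k=1$, then $N$ is linear. Replace each $\one[N(\bx)>\theta_t]$ in Eq.~\ref{eq:levels} by a ramp from Lemma~\ref{lem:regular}(b), with $\delta=\epsilon^2/(4B^2T)$. This gives a $\poly(d)$-bounded depth-$2$ network with values in $[-B,B]$, at distance at most $2\epsilon$ from $N'$. From now on assume that $k\ge2$.

\textbf{Choosing the grid.}
We can choose integers $R,p=\poly(d)$ such that Lemma~\ref{lem:regular}(c) applies, and the event
\[
\mathcal{E}=\{\bx\in[-R,R]^d\text{ and }\bs_1(\bx)=\bs_1(\tbx)\}
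\]
has probability at least $1-\epsilon^2/(4B^2)$. Indeed, a first-layer neuron with a nonzero weight vector, normalized so that $\norm{\bv}_\infty=1$, can change its activation bit only if $|\inner{\bv,\bx}+b|\le d/p$. So Lemma~\ref{lem:regular}(a) and a union bound suffice. Set $P=Rp$ and
\begin{equation}\label{eq:zeta}
\zeta(t)=-P+\sum_{j=-P}^{P-1}\one[t>j/p]~.
\end{equation}
Then $\zeta(t)\in\cz_P$ for all $t$, and $\zeta(t)=\lceil pt\rceil$ for $|t|\le P/p$. Applying $\zeta$ coordinatewise, let
\[
\by(\bx)=(1,\bs_1(\bx))\otimes(1,\zeta(\bx))~.
\]
Let $F'$ be the circuit of Lemma~\ref{lem:selector} without its first layer. For every $\bx\in\reals^d$, the vector $\by(\bx)$ is a valid input to $F'$, and $|F'(\by(\bx))|\le B$. On $\mathcal{E}$ we have $\by(\bx)=\phi_1(\tbx)$, and so $|F'(\by(\bx))-N'(\tbx)|\le\epsilon$. Hence $\E(F'(\by(\bx))-N'(\tbx))^2\le2\epsilon^2$, and Lemma~\ref{lem:regular}(c) gives
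\begin{equation}\label{eq:ideal}
\norm{F'\circ\by-N'}\le3\epsilon~.
\end{equation}
Apply Lemma~\ref{lem:simulate} to $F'$, to obtain $Q=\poly(d)$ and a network $H$ of depth $k$.

\textbf{The first layer.}
Now that $p$, $P$ and $Q$ are fixed, let $\delta=\epsilon^2/(Q+B)^2$. Replace each entry of $\bs_1(\bx)$ by a ramp from Lemma~\ref{lem:regular}(b), and each indicator in Eq.~\ref{eq:zeta} by $\rho(K(t-j/p))$. By Lemma~\ref{lem:regular}(a,b) and a union bound, this can be done with $\poly(d)$ coefficients so that, with probability at least $1-\delta/2$, none of the $n+2dP$ indicators changes its value.

After the replacement, each coordinate of $\by(\bx)/P$ is a product of two $[-1,1]$-valued, $\poly(d)$-Lipschitz functions of affine forms. Apply Lemma~\ref{lem:product} to each coordinate, with $r=2$, $\eta=1/(PQ)$, and $A=\poly(d)$ so large that also $\Pr(\bx\notin[-A,A]^d)\le\delta/2$. We obtain a $\poly(d)$-bounded depth-$2$ network $N_1$ with
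\[
\Pr\big(\norm{N_1(\bx)-\by(\bx)}_\infty>1/Q\big)\le\delta~.
\]
The network $\hat N=H\circ N_1$ has depth $k+1$, is $\poly(d)$-bounded, and satisfies
\[
\norm{\hat N-F'\circ\by}^2\le\epsilon^2+\delta(Q+B)^2=2\epsilon^2~.
\]
Together with Eq.~\ref{eq:ideal}, this yields $\norm{\hat N-f}\le7\epsilon$. Since $\epsilon=1/\poly(d)$ was arbitrary, the theorem follows.

\subsubsection{Proof of Lemma~\ref{lem:selector}}

We claim that on $\ci^d$, the input to each neuron in layer $l\le k$ is a fixed linear form in $\phi_{l-1}(\bx)$. This is clear for $l=1$. If neuron $j$ of hidden layer $l$ has input $\inner{\bu_j,\phi_{l-1}}$, then its output is $s_{l,j}\inner{\bu_j,\phi_{l-1}}$, which is linear in $\phi_l$. Since $\phi_l$ has a constant coordinate to carry biases, the claim follows by induction.

Write $\by=\phi_{l-1}(\bx)$. Each coordinate of $\phi_l(\bx)$ is either $y_i\one[y_1>0]$ or $y_i\one[\inner{\bu_j,\by}>0]$. These selectors form layer $l$, for $l<k$. Next write $N(\bx)=\inner{\bu,\phi_{k-1}(\bx)}$. The last layer consists of $y_1\one[y_1>0]$, with readout weight $-B$, and of $y_1\one[\inner{\bu,\by}-\theta_ty_1>0]$ for $t\in[T]$, with readout weights $2B/T$. Item 2 is now Eq.~\ref{eq:levels}. For item 3, note that a first coordinate equal to $1$ is preserved by every layer. The output is then $-B$ plus $2B/T$ times a sum of $T$ bits.

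\subsubsection{Proof of Lemma~\ref{lem:simulate}}

We first split a selector into equality tests, adapting the truncation argument for threshold gates \citep{Hof96,HP10}. We need the following fact from \citet{Maa97}, which is also used by \citet{VS20}. If a finite system of non-strict linear inequalities in $D$ variables, with integer data of magnitude at most $a$, is feasible, then it has a rational solution whose numerators and common denominator have magnitude at most $(2D+1)!\,a^{2D+1}$.

\begin{lemma}\label{lem:tests}
There is $m\le(2DP)^{O(1)}$ such that every selector on $\cz_P^D$ is a sum of at most $m$ terms $c\,\one[\Lambda(\by)=0]$, where $c\in\cz_P$, and $\Lambda$ is affine with integer coefficients and $|\Lambda|\le2^m$ on $\cz_P^D$.
\end{lemma}

\begin{proof}
Consider $y_i\one[\inner{\bu,\by}>0]$, and let $S=DP$. For each $\by\in\cz_P^D$, require $\inner{\bw,\by}\ge1$ if $\inner{\bu,\by}>0$, and $\inner{\bw,\by}\le0$ otherwise. A positive multiple of $\bu$ solves this system. Take a solution given by the fact above, clear its denominator, and multiply by $S+1$. We get an integer vector $\bw$ with $\norm{\bw}_\infty<2^\tau$, where $\tau\le(2DP)^{O(1)}$, such that on $\cz_P^D$ we have $\inner{\bu,\by}>0$ if and only if $\inner{\bw,\by}>S$.

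Let $\bw^{(t)}$ be $\bw/2^t$ with each entry rounded toward zero, and let $L_t=\inner{\bw^{(t)},\by}$. Then $L_\tau=0$. Also $\norm{\bw^{(t)}-2\bw^{(t+1)}}_\infty\le1$, so $|L_t-2L_{t+1}|\le S$. In particular, $L_{t+1}>S$ implies $L_t>S$. By telescoping,
\[
\one[L_0>S]=\sum_{t=0}^{\tau-1}\one[L_{t+1}\le S<L_t]~.
\]
If $L_{t+1}\le S<L_t$, then $L_{t+1}\ge1$ and $L_t\le3S$. Therefore the selector equals
\[
\sum_{t=0}^{\tau-1}\sum_{a=1}^{S}\sum_{b=S+1}^{3S}\sum_{c=-P}^{P}c\,\one[L_{t+1}=a,\ L_t=b,\ y_i=c]~.
\]
The integer $E=2^{\tau+3}S$ exceeds $|L_{t+1}-a|$ and $|L_t-b|$ on $\cz_P^D$. Hence the three equalities hold together if and only if $\Lambda=(L_{t+1}-a)+E(L_t-b)+E^2(y_i-c)$ vanishes.
\end{proof}

Expand all selectors of $F$ in this way, and keep $S=DP$. For a prime $q$, let $\Lambda^{(q)}$ be $\Lambda$ with its coefficients, including the constant term, reduced into $\{0,\dots,q-1\}$. Then $|\Lambda^{(q)}(\by)|\le q(S+1)$ whenever $\by$ has entries in $\cz_P$. Let
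\[
\beta_q(t)=\sum_{|j|\le S+1}\beta(t-jq)~.
\]
The bumps have disjoint supports, so $0\le\beta_q\le1$. For $\by$ with entries in $\cz_P$,
\begin{equation}\label{eq:hash}
\beta_q(\Lambda^{(q)}(\by'))=\one[q\text{ divides }\Lambda(\by)]\qquad\text{whenever }\norm{\by'-\by}_\infty\le\tfrac{1}{4qD}~.
\end{equation}
Replace each test $\one[\Lambda=0]$ in $F$ by $\beta_q\circ\Lambda^{(q)}$. Each selector becomes a linear combination of ReLUs of affine forms in the previous layer. So we obtain a network $H_q$ with $\ell$ hidden layers, which is $(qDPB)^{O(1)}$-bounded. Let $A=BDmP$. Then $|F|\le A$, and $|H_q|\le A$ on all real inputs. Note that $A$ does not depend on $q$.

Fix an input $\by$. The exact computation of $F(\by)$ evaluates at most $\ell Dm$ forms $\Lambda$, and each nonzero value has at most $m$ prime divisors. Thus all but $\ell Dm^2$ primes divide none of the nonzero values. For such a prime, Eq.~\ref{eq:hash} and induction on the layers show that $H_q(\by')=F(\by)$ whenever $\norm{\by'-\by}_\infty\le1/(4qD)$.

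Let $H$ be the average of $H_q$ over the first $J=\lceil2A\ell Dm^2/\epsilon\rceil$ primes. These networks are placed side by side, so $H$ has depth $\ell+1$. Its error is at most $2A\ell Dm^2/J\le\epsilon$. The primes used are $O(J^2)$, so a $Q$ of the stated size meets all the requirements.

\subsubsection{Proof of Lemma~\ref{lem:regular}}

(a) Take the density bound $M$ that corresponds to probability $\delta/2$. Choose $i$ with $|v_i|=1$ and condition on the other coordinates. The probability is at most $\delta/2+2\gamma M$, so $\gamma=\delta/(4M)$ works.

(b) If $\bv=\mathbf{0}$, let $\lambda$ be the constant $0$ or $1$. Otherwise rescale so that $\norm{\bv}_\infty=1$, and take $R$ with $\Pr(\bx\notin[-R,R]^d)\le\delta$. If $|b|>dR$, the indicator is constant on this cube, and a constant $\lambda$ works again. If $|b|\le dR$, take $\lambda(\bx)=(\inner{\bv,\bx}+b)/\gamma$ with $\gamma$ from (a).

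(c) This is the rounding step of \citet{VS20}, for which we give a short proof. Let $N$ have depth $k$ and width $n$. Along a line, each hidden layer splits each linear piece into at most $n+1$ pieces. On each final piece $N'$ is monotone, so its total variation along the line is at most $V=2B(n+1)^{k-1}$. Let $g_i(t)=N'(\tilde x_1,\dots,\tilde x_{i-1},t,x_{i+1},\dots,x_d)$. This function does not depend on $x_i$. Summing over the rounding intervals gives
\[
\int_\reals|g_i(t)-g_i(\lceil pt\rceil/p)|\,dt\le V/p~.
\]
Let $M$ be the density bound that corresponds to $\delta'=\epsilon^2/(8B^2d)$. Conditioning on the other coordinates, we get $\E|g_i(x_i)-g_i(\tilde x_i)|\le2B\delta'+MV/p$. The differences $g_i(x_i)-g_i(\tilde x_i)$ sum to $N'(\bx)-N'(\tbx)$, whose magnitude is at most $2B$. Hence
\[
\E(N'(\bx)-N'(\tbx))^2\le2Bd\,(2B\delta'+MV/p)\le\epsilon^2
\]
for $p\ge4BdMV/\epsilon^2$.

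\subsubsection{Proof of Lemma~\ref{lem:product}}

We use the standard passage from Fourier expansions to depth-$2$ networks (cf.\ \citealp{Bar93}). On the cube, $|\lambda_j|\le L:=2dA^2$. Extend the restriction of $g_j$ to $[-L,L]$, by reflections, to an $A$-Lipschitz function of period $4L$. By Jackson's theorem, it is uniformly within $\eta/(4r)$ of a real trigonometric polynomial $T_j$ with the same period and degree $m=O(rAL/\eta)$. Replacing each $g_j$ by $T_j$ changes the product by at most $(1+\eta/(4r))^r-1\le\eta/2$.

Since $|T_j|\le2$, its complex Fourier coefficients have magnitude at most $2$. Expanding and taking real parts, we write $\prod_jT_j(\lambda_j(\bx))$ as a sum of $(2m+1)^r$ terms $c\cos(\lambda(\bx))$. Here $|c|\le2^r$, and $\lambda$ is affine, with coefficients and values on the cube of magnitude $O(rm)$. On this range, replace the cosine by its piecewise-linear interpolant with mesh $\eta/(2(4m+2)^r)$. This adds a total error of at most $\eta/2$. Each interpolant is a constant plus a combination of $O(rm(4m+2)^r/\eta)$ ReLUs with coefficients of magnitude at most $2$. This gives the claimed network.

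\subsection{Proof of Theorem~\ref{thm:disc}}

Apply Lemma~\ref{lem:selector}, and then Lemma~\ref{lem:simulate} with $\ell=k$, both with accuracy $\epsilon/2$. Let $\hat N(\bx)=H(1,p\bx)$. This network has depth $k+1$ and the required accuracy. The bound on its width and weights follows from $k\le n^k$ and $(n+1)^k\le n^{2k}$. The last assertion of the theorem follows from Eq.~\ref{eq:clip}.

\subsection{Proof of Theorem~\ref{thm:tight}}

Let $n=\lfloor d/4\rfloor$, $M=2^{\lfloor n/10\rfloor}$ and $\kappa=2^{-n/200}$. Let $z_1,\dots,z_n$ be independent uniform bits. Given integers $a_1,\dots,a_n$ and $S\subseteq[n]$, put
\[
X_S=\sum_{j\in[n]\setminus S}a_jz_j~,\qquad \Delta_S=\sum_{t\in\integers}\big|\Pr(X_S=t)-\Pr(X_S=t-1)\big|~.
\]

\begin{lemma}\label{lem:shift}
For large $n$, there are $a_1,\dots,a_n\in[M]$ such that $\Delta_S\le\kappa$ whenever $|S|\le n/100$.
\end{lemma}

\begin{proof}
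The sum defining $\Delta_S$ has at most $nM+2$ nonzero terms. By Cauchy--Schwarz and Parseval,
\[
\Delta_S^2\le(nM+2)\int_{-1/2}^{1/2}4\sin^2(\pi\theta)\prod_{j\in[n]\setminus S}\cos^2(\pi a_j\theta)\,d\theta~.
\]
The range $|\theta|<1/M$ contributes at most $8\pi^2/(3M^3)\le27/M^3$ to the integral. Choose the $a_j$ independently and uniformly from $[M]$. For $1/M\le|\theta|\le1/2$, summing a geometric series gives
\[
\E\cos^2(\pi a_j\theta)\le\frac12+\frac{1}{2M|\sin\pi\theta|}\le\frac34~.
\]
So this range contributes at most $4(3/4)^{0.99n}\le4/M^3$ in expectation. Hence $\E\Delta_S^2\le62n/M^2\le248n2^{-n/5}$. There are at most $2^{0.09n}$ sets of size at most $n/100$. For large $n$, the expected sum of $\Delta_S^2$ over these sets is therefore less than $\kappa^2$.
\end{proof}

\textbf{The distributions.}
Fix such $a_j$, and let $\sigma$ be another independent uniform bit. Let $h=\lceil\log_2(nM+2)\rceil$ and $m=n+h\le2n$. Let $z_{n+1},\dots,z_m$ be the binary digits of $\sigma+\sum_{j\le n}a_jz_j$, so that
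\begin{equation}\label{eq:sigma}
\sigma=\sum_{i=1}^h2^{i-1}z_{n+i}-\sum_{j=1}^na_jz_j~.
\end{equation}
Let $g(t)=\one[t\bmod4\in\{2,3\}]$. Given $\bz$, choose independently for each $j\in[m]$ a uniform pair $(u_j,v_j)$ among the eight pairs in $\{0,1,2,3\}^2$ with $g(u_j+v_j)=z_j$. The input is
\[
\bx=(\bu,\bv,0,\dots,0)+\xi\in\reals^d~.
\]
For the discrete distribution, $\xi=\mathbf{0}$. For the continuous one, $\xi$ is independent and uniform on $[-\frac18,\frac18]^d$, and so the conditional densities are at most $4$.

Define $f(\bx)=1-2\sigma$. The continuous support is a union of cubes at mutual distance at least $3/4$, and $f$ is constant on each. Thus $f$ extends to a $3$-Lipschitz function $\reals^d\to[-1,1]$. On the support,
\[
z_j=\sum_{t\in\{2,3,6\}}\beta(x_j+x_{m+j}-t)~.
\]
Substituting this in Eq.~\ref{eq:sigma} proves item 1.

\textbf{A correlation bound.}
For $S\subseteq[m]$ let $c_S=\E[(-1)^\sigma\prod_{j\in S}(-1)^{z_j}]$. Once the bits $z_j$ with $j\in S\cap[n]$ are fixed, the product over $S$ is a $\pm1$-valued function of $X_{S\cap[n]}+\sigma$. Hence $|c_S|\le\Delta_{S\cap[n]}/2$. Using Lemma~\ref{lem:shift} for $|S|\le n/100$, and $|c_S|\le1$ otherwise, we get
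\begin{equation}\label{eq:fourier}
|c_S|\,2^{-|S|/2}\le\kappa\qquad\text{for all }S\subseteq[m]~.
\end{equation}

Let $G$ be the $4\times4$ matrix with entries $(-1)^{g(u+v)}$, and let $J$ be the $4\times4$ all-ones matrix. The rows and columns of $G$ sum to zero. Its first two rows are orthogonal and the other two are their negatives, so its spectral norm is $\sqrt8$. Let $G_S$ be the tensor product with $G$ in the positions in $S$ and $J$ in the other positions. Its spectral norm is $4^m2^{-|S|/2}$, and $G_S^\top G_{S'}=G_SG_{S'}^\top=0$ for $S\ne S'$.

Let $\Psi$ be the matrix whose $(\bu,\bv)$ entry is the probability of $(\bu,\bv)$ times the corresponding value of $f$. Each $\bz$ has $8^m$ equally likely encodings, so Fourier inversion on $\{0,1\}^m$ gives $\Psi=16^{-m}\sum_Sc_SG_S$. The summands have mutually orthogonal row spaces and mutually orthogonal column spaces. By Eq.~\ref{eq:fourier}, the spectral norm of $\Psi$ is thus at most $4^{-m}\kappa$. Consequently,
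\begin{equation}\label{eq:disc}
\big|\E[f\cdot\psi(\bu)\psi'(\bv)]\big|\le\kappa\qquad\text{for all functions }\psi,\psi'\text{ with values in }[-1,1]~.
\end{equation}

\textbf{The lower bound.}
Let $N$ be $W$-bounded of depth $2$, and fix $\xi$. Each hidden neuron has the form $[\alpha(\bu)+\alpha'(\bv)]_+$, with $|\alpha|,|\alpha'|\le U:=5dW$. Partition $[-U,U]$ into at most $3/\sqrt\kappa$ intervals $I$ of length at most $U\sqrt\kappa$, and pick $t_I\in I$. The neuron is within $U\sqrt\kappa$ of
\[
\sum_I\one[\alpha(\bu)\in I]\,[t_I+\alpha'(\bv)]_+~.
\]
By Eq.~\ref{eq:disc}, its correlation with $f$ has magnitude at most $U\sqrt\kappa+(3/\sqrt\kappa)\cdot2U\kappa=7U\sqrt\kappa$. Summing over the neurons and averaging over $\xi$ gives $|\E[fN]|\le35dW^3\sqrt\kappa$. For $W=2^{cd}$, $c=10^{-4}$ and large $d$, this is at most $1/4$. Then $\E(N-f)^2\ge1-2\E[fN]\ge1/2$.

\subsection{Proof of Theorem~\ref{thm:barrier}}

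We begin with two standard conversions between circuits and networks with small weights.

\begin{lemma}\label{lem:convert}
Let $j\ge1$ be a constant.
\begin{enumerate}
\item[(a)] Every $(j,s)$-sum agrees on Boolean inputs with a $\poly(s)$-bounded network of depth $j+1$, whose output is in $[-s,s]$ on all real inputs.
\item[(b)] Every $W$-bounded network of depth $j+1$ with $m$ inputs is within $\epsilon$ of a $(j,\poly(mW/\epsilon))$-sum on all of $\{0,1\}^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), replace the activation of each gate by $\rho$. For (b), round all weights and biases to multiples of $1/K$. This changes the output on the cube by at most $\poly(mW)/K$, which is at most $\epsilon$ for a suitable integer $K=\poly(mW/\epsilon)$. If $t$ is now the input to a neuron in layer $l$, then $K^lt$ is an integer of polynomial magnitude, and
\[
K^l[t]_+=\sum_{i\ge0}\one[K^lt-i>0]~.
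\]
Only polynomially many terms can be nonzero. By induction, $K^lt$ is an affine form, with polynomially bounded integer coefficients, in the indicators of layer $l-1$ (or in the inputs, if $l=1$). So the indicators of layer $l$ have circuits of depth $l$ and polynomial size. The output is a linear combination of the indicators of layer $j$.
\end{proof}

Given $p$ and $P$, define the following vectors, indexed by $i\in[d]$ and $-P\le t<P$:
\[
\bb(\bx)=\big(\one[x_i>t/p]\big)_{i,t}~,\qquad \bb_K(\bx)=\big(\rho(K(x_i-t/p))\big)_{i,t}~.
\]

\begin{lemma}\label{lem:normal}
Under an admissible distribution, let $f$ be approximately $\poly(d)$-bounded and approximable in constant depth. For every $\epsilon=1/\poly(d)$ there are $p,P=\poly(d)$ and an $(O(1),\poly(d))$-sum $G$ with $\norm{f-G\circ\bb}\le\epsilon$. Moreover, for every $\delta=1/\poly(d)$ there is $K=\poly(d)$ with $\Pr(\bb_K(\bx)\ne\bb(\bx))\le\delta$. For a distribution on $\{0,1\}^d$, the map $\bb$ can be replaced by the identity.
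\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:cont} or~\ref{thm:disc}, and clip the output with one more layer. By Eq.~\ref{eq:clip}, we get a $\poly(d)$-bounded network $N$ of constant depth, with $|N|\le B=\poly(d)$ and $\norm{N-f}\le\epsilon/3$. This network is $\poly(d)$-Lipschitz. For Boolean inputs, Lemma~\ref{lem:convert}(b) now finishes the proof.

In general, $\zeta(\bx)/p$ is an affine function of $\bb(\bx)$, by Eq.~\ref{eq:zeta}. For a grid distribution we use its own $p$ and $P$, and then $\zeta(\bx)/p=\bx$. For a regular density we choose $R$ and then $p$ to be sufficiently large polynomials, and set $P=Rp$. Since $N$ is bounded and Lipschitz, $N(\zeta(\bx)/p)$ is then within $\epsilon/3$ of $N(\bx)$ in $L_2$. In both cases, apply Lemma~\ref{lem:convert}(b), with accuracy $\epsilon/3$, to $N(\zeta(\bx)/p)$ viewed as a network on $\bb(\bx)$. The claim about $\bb_K$ holds with $K=p$ on a grid, and follows from Lemma~\ref{lem:regular}(a) and a union bound for a regular density.
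\end{proof}

The next lemma removes the top gate. Its proof is a version of the argument of \citet{Lev87}.

\begin{lemma}\label{lem:xor}
Let $j\ge2$ and $\ell$ be constants, and assume that $\TC_j=\TC_{j+1}$. For every circuit $C$ of depth $\ell$ and size $s$, every distribution $\nu$ on its inputs, and every $\delta\in(0,1)$, there is a $(j-1,\poly(s/\delta))$-sum $G$ with $\E_\nu(C-G)^2\le\delta$.
\end{lemma}

\begin{proof}
First, the assumed collapse has a uniform polynomial overhead. To see this, for each $s$ take a circuit of depth $j+1$ and size at most $s$ whose function has the largest depth-$j$ size, and pad it to $s$ inputs. This family is in $\TC_{j+1}=\TC_j$, so that largest size is $\poly(s)$. Applying this to the gates in layer $j+1$, a constant number of times, reduces any constant depth to $j$ with polynomial overhead.

Let $h=1-2C$. Parity is in $\TC_2$, so the predicate $h(\by_1)\cdots h(\by_t)=1$ has a circuit of depth $j$ and size at most $(st)^c$, for a constant $c$. Let $\lambda$ be the input to its top gate, and let $\Phi=2\lambda-1$. Then $\Phi$ is a linear combination of circuits of depth $j-1$, with total absolute weight at most $W=3(st)^c$. It is odd-valued and has the sign of the product. Hence
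\[
\Gamma(\by_1,\dots,\by_t):=h(\by_1)\cdots h(\by_t)\,\Phi(\by_1,\dots,\by_t)\in[1,W]~.
\]
Choose $t=\poly(s/\delta)$ such that $W\le(1+\delta)^t$.

Let the $\by_i$ be independent with law $\nu$, and let $e_0=\E\Gamma$. For $i=1,\dots,t$ in turn, define
\[
\Gamma_i(\by)=\E\,\Gamma(\by_1^*,\dots,\by_{i-1}^*,\by,\by_{i+1},\dots,\by_t)~,
\]
let $\by_i^*$ maximize $\Gamma_i$, and let $e_i=\Gamma_i(\by_i^*)$. Then $\E_\nu\Gamma_i=e_{i-1}$ and $1\le e_0\le\dots\le e_t\le W$. So $e_i\le(1+\delta)e_{i-1}$ for some $i$. The function $r=\Gamma_i/e_{i-1}$ has mean $1$ and values in $[0,1+\delta]$. Therefore
\[
\E_\nu(hr-h)^2=\E_\nu r^2-1\le\delta~.
\]

Since $h^2=1$, the function $hr$ is $1/e_{i-1}$ times an average of signed restrictions of $\Phi$ to its $i$-th block. Restrictions do not increase the depth or size of a circuit. Thus $hr$ is the expectation of a random function $aC'$, where $|a|\le W$ and $C'$ has depth $j-1$ and size at most $W$. The average of $\lceil W^2/\delta\rceil$ independent samples has expected squared $L_2(\nu)$ distance at most $\delta$ from $hr$. So some such average $G'$ has $\norm{G'-h}\le2\sqrt\delta$. Take $G=(1-G')/2$.
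\end{proof}

We now prove the contrapositive of the theorem. Assume that $\TC_{k-1}=\TC_k$, and let $f$ be as in Lemma~\ref{lem:normal}. Fix $\epsilon=1/\poly(d)$, and let $G=\sum_ia_iC_i$ be the $(O(1),s)$-sum from that lemma. Apply Lemma~\ref{lem:xor} to each $C_i$, with $j=k-1$, $\delta=(\epsilon/s)^2$, and $\nu$ the law of $\bb(\bx)$. We get a $(k-2,s')$-sum $G'$, with $s'=\poly(d)$ and $\norm{f-G'\circ\bb}\le2\epsilon$.

Let $N$ be the network of depth $k-1$ that Lemma~\ref{lem:convert}(a) gives for $G'$. Choose $K$ such that $\Pr(\bb_K\ne\bb)\le(\epsilon/2s')^2$. Since $|N|\le s'$ everywhere, $\norm{f-N\circ\bb_K}\le3\epsilon$. The network $N\circ\bb_K$ has depth $k$ and is $\poly(d)$-bounded. Hence $f$ is approximable in depth $k$ with small weights.

\subsection{Proof of Theorem~\ref{thm:bool}}

Clearly (c) implies (b). If (a) fails, repeat the preceding argument with $j=k$ and with $\bb$ the identity. Every approximately $\poly(d)$-bounded function that is approximable in constant depth is then close to a $(k-1,\poly(d))$-sum, which is a $\poly(d)$-bounded network of depth $k$. So (b) implies (a).

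It remains to show that (a) implies (c). Suppose that (c) fails, and let $g\in\TC_{k+1}$ have circuits of size $s=\poly(d)$. For a circuit $C$ on $d$ inputs, of depth $k$ and size at most $s$, and a distribution $\nu$ on $\{0,1\}^d$, let $W(C,\nu)$ be the least integer $W$ such that some $W$-bounded depth-$k$ network is within $1/(12s)$ of $C$ in $L_2(\nu)$. For each $d$ these integers are bounded, because every Boolean function has an exact depth-$k$ network. Choose a maximizing pair for each $d$. By Lemma~\ref{lem:convert}(a), the chosen circuits are computed by $\poly(d)$-bounded networks of depth $k+1$. Since (c) fails, $\max_{C,\nu}W(C,\nu)\le\poly(d)$.

Let $h=2g-1$, and let $\Phi=2\lambda-1$, where $\lambda$ is the input to the top gate of $g$. Then $h\Phi\ge1$, and $\Phi$ is a combination of depth-$k$ circuits with total absolute weight at most $3s$. Fix any $\nu$. By the previous paragraph and Lemma~\ref{lem:convert}(b), each of these circuits is within $1/(6s)$ of a $(k-1,\poly(d))$-sum in $L_2(\nu)$. Hence $\Phi$ is within $1/2$ of a $(k-1,s')$-sum $G$, where $s'=\poly(d)$ does not depend on $\nu$. It follows that $\E_\nu[hG]\ge1/2$. So for some sign $\tau$ and some circuit $C'$ of depth $k-1$ and size at most $s'$,
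\[
\E_\nu[h\cdot\tau C']\ge\frac{1}{2s'}~.
\]
By the minimax theorem, there is a distribution on such pairs $(\tau,C')$ with $h(\bx)\E[\tau C'(\bx)]\ge1/(2s')$ for every $\bx\in\{0,1\}^d$. By Hoeffding's inequality and a union bound, some sum of $O(ds'^2)$ samples has the strict sign $h(\bx)$ at every $\bx$. One threshold gate on this sum computes $g$. Thus $g\in\TC_k$, and (a) fails.

\subsection{Proof of Theorem~\ref{thm:three}}

We use the following theorem.

\begin{lemma}[\citealp{Yao90,BT94}]\label{lem:bt}
Fix a depth and a modulus $m$. Every circuit of that depth with AND, OR, NOT and MOD$_m$ gates, and at most $s$ inputs and gates, computes a function $h(\Phi(\by))$. Here $h:\integers\to\{0,1\}$, and $\Phi$ is an integer polynomial of degree $\polylog(s)$ whose coefficients have absolute sum at most $2^{\polylog(s)}$.
\end{lemma}

Assume that Majority is in $\ACC$, and fix $\epsilon=1/\poly(d)$. Let $G=\sum_ia_iC_i$ be the $(O(1),s)$-sum from Lemma~\ref{lem:normal}, with accuracy $\epsilon/2$. Each gate of $C_i$ is a majority of $O(s)$ constants and possibly negated or repeated inputs. So the $C_i$ have $\ACC$ circuits with a common depth, modulus and polynomial size bound. By Lemma~\ref{lem:bt}, $C_i=h_i\circ\Phi_i$, where $\Phi_i$ has degree at most $r=\polylog(d)$ and absolute coefficient sum at most $L=2^{\polylog(d)}$.

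Choose $K,R=\poly(d)$ such that the event $\mathcal{E}=\{\bx\in[-R,R]^d,\ \bb_K(\bx)=\bb(\bx)\}$ has probability at least $1-(\epsilon/4s)^2$. Each monomial in $\bb_K(\bx)$ is a product of at most $r$ ramps of affine forms. Apply Lemma~\ref{lem:product} to each monomial of $\Phi_i$, with $\eta=1/(4L)$. We obtain a $2^{\polylog(d)}$-bounded depth-$2$ network $N_i$ with $|N_i(\bx)-\Phi_i(\bb(\bx))|\le1/4$ on $\mathcal{E}$. Let
\[
N(\bx)=\sum_ia_i\sum_{v\in\integers,\,|v|\le L}h_i(v)\,\beta(N_i(\bx)-v)~.
\]
This is a $2^{\polylog(d)}$-bounded network of depth $3$. It equals $G\circ\bb$ on $\mathcal{E}$, and both functions have magnitude at most $s$ everywhere. Hence $\norm{N-G\circ\bb}\le\epsilon/2$ and $\norm{N-f}\le\epsilon$. As $\epsilon$ was arbitrary, this contradicts the hypothesis of the theorem.

\appendix
\section{A pseudorandom function candidate in depth $3$}\label{app:prf}

Let $n$ be a power of two, let $d\le n$, and let $R_q=\integers_q[X]/(X^n+1)$. For a key $a,s_1,\dots,s_d\in R_q$ and an input $\bx\in\{0,1\}^d$, let $c(\bx)\in\{0,\dots,q-1\}$ be the constant coefficient of $a\prod_is_i^{x_i}$, and define
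\[
F(\bx)=\lfloor2c(\bx)/q+1/2\rfloor\bmod2~.
\]
This is one output bit of the function of \citet{BPR12}. They base its pseudorandomness, for uniform $a$, short random $s_i$ and sufficiently large $q$, on the Ring-LWE assumption. The assumption in Remark~\ref{rem:natural} is that for some $d=n^{\Omega(1)}$ and some modulus as below, this family is secure against circuits of size $2^{n^{\Omega(1)}}$. The proposition itself is unconditional.

\begin{proposition}
Let $q$ be a product of distinct primes, each at most $\poly(n)$ and congruent to $1$ modulo $2n$. For every key, $F$ has a threshold circuit of depth $3$ and size $\poly(n)$.
\end{proposition}

\begin{proof}
The polynomial $X^n+1$ splits into distinct linear factors modulo each prime factor of $q$. By the Chinese remainder theorem, $R_q$ is a product of $m=\poly(n)$ prime fields of size $\poly(n)$. Consider one of them, of size $q'$. Let $\lambda_i\in\{0,\dots,q'-2\}$ be the discrete logarithm of the image of $s_i$, or let $\lambda_i=dq'$ if that image is zero. The image of $a\prod_is_i^{x_i}$ is determined by the integer $\sum_i\lambda_ix_i\in[0,d^2q']$.

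Taking the constant coefficient is additive. So $c(\bx)$ is congruent modulo $q$ to a sum $Y(\bx)$ of $m$ terms in $\{0,\dots,q-1\}$, each determined by one such integer. Each term is a linear combination of $1$ and the gates $\one[\sum_i\lambda_ix_i>t]$, for $0\le t<d^2q'$. Since $0\le Y<mq$,
\[
F(\bx)=\sum_{t=1}^{2m}(-1)^{t-1}\,\one\big[4Y(\bx)-(2t-1)q+1>0\big]~.
\]
Carrying the constant $1$ through the first layer, this is a selector circuit on the input $(1,\bx)$, with two layers, $P=1$ and readout weights $\pm1$. By Lemmas~\ref{lem:simulate} and~\ref{lem:convert}(b), $F$ is pointwise within $1/4$ of a $(2,s)$-sum with $s=\poly(n)$. Rounding the coefficients of this sum to multiples of $1/(8s)$ adds an error of at most $1/8$. Comparing the result with $1/2$ then computes $F$, using one more gate with polynomially bounded integer weights.
\end{proof}

\end{document}
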